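# ERROR PROBABILITIES OF THE FLAT HISTOGRAM WANG-LANDAU ALGORITHM: LOWER BOUNDS AND OPTIMAL STEP-SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wang-Landau algorithm lowers its step-size each time the histogram of visits is flat. We ask how fast the probability of a fixed error in the weights can decrease under this rule, when the kernel is an independence sampler with a bounded importance weight, or is comparable to one. Such kernels are uniformly ergodic, uniformly in the weights, yet the error probability need not be exponentially small. For step-sizes $n^{-\alpha}$, $0<\alpha\le1$, and under two-sided tail conditions on the log importance weight, we find its logarithm up to constant factors. For a normal target partitioned into energy rings, a Student proposal and step-sizes $1/n$, the probability is $\exp\{-\Theta(\sqrt{n\log n})\}$. In the same example no non-increasing sequence of step-sizes achieves $\exp(-n^\beta)$ with $\beta>(\sqrt5-1)/2$, and this exponent is sharp. Lowering the step-size deterministically achieves every $\beta<1$.

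*Key words and phrases:* Adaptive MCMC, flat histogram, independence sampler, large deviations, multicanonical sampling, stochastic approximation, Wang-Landau algorithm.

## 1. Introduction

Multicanonical sampling (Berg and Neuhaus (1992)) divides the state space into components and re-weights the target so that they become equally likely. It became widely used after Wang and Landau (2001) showed how to learn the weights during the simulation. The Wang-Landau (WL) algorithm is a stochastic approximation with an unusual clock: the step-size is lowered only when all components have been visited about equally often. A flat histogram is thus taken as evidence that the weights are about right.

Atchadé and Liu (2010) extended the algorithm, with this clock, to general state spaces. Their convergence result for multicanonical sampling, Corollary 4.1, covers Random Walk Metropolis on a compact space and the independence sampler with a bounded importance weight on any space. They closed with two questions, one on unbounded state spaces and one on how the rate of convergence depends on the step-sizes and the flatness parameter.

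This paper determines how far that corollary can be strengthened to a bound on the probability of error. With the weights held fixed, its kernels satisfy a common Doeblin condition, and hence Hoeffding's inequality (Glynn and Ormoneit (2002)). One might therefore expect exponentially small error probabilities. We show that this is correct in the compact case, with step-sizes $1/n$, and false in general. By visiting points of very small importance weight, the chain can produce many flat histograms while its weights are far from correct. The step-size is then too small to repair them.

We prove a lower bound from this construction (Theorem 4.1). For polynomial step-sizes, and under two-sided tail conditions, we obtain the exact order of the logarithm of the error probability (Theorem 4.2). We then find the best exponent over all non-increasing step-size sequences (Theorem 4.3). For a normal target and a Student proposal it is $(\sqrt5-1)/2$, so in this respect the flat histogram rule is inferior to a deterministic schedule, whichever sequence it uses.

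There has been much work on the algorithm, but to our knowledge none of it gives the order of the error probability under the flat histogram rule. Belardinelli and Pereyra (2007) studied the saturation of the error for geometric step-sizes. Jacob and Ryder (2014) proved that a flat histogram is reached in finite time on compact spaces. For the deterministic step-sizes of Liang, Liu and Carroll (2007), Fort et al. (2015) proved convergence and a central limit theorem, and Fort et al. (2017) extended convergence to a class of random step-sizes. Both assume a target density bounded away from zero. Closest to our question, Hult et al. (2025) proved a large deviation principle that applies to the WL algorithm with deterministic step-sizes, restarted at a late time from a fixed point. That formulation excludes the early excursions responsible for our bounds. The observation that a bounded mean field can make error probabilities larger than exponential goes back to work on the Robbins-Monro process (Komlós and Révész (1972); see also Woodroofe (1972)).

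The algorithm is recalled in Section 2, and Section 3 describes the main example. The results are stated in Section 4 and discussed in Section 5. The proofs are collected in Section 6.

## 2. The Wang-Landau Algorithm

Let $\pi(dx)\propto h(x)\lambda(dx)$ be a probability measure on $(\mathcal X,\mathcal B)$, with $h>0$. Let $\mathcal X_1,\dots,\mathcal X_d$, $d\ge2$, be a partition with $\theta^*(i)=\pi(\mathcal X_i)>0$, and let $I(x)$ be the index of the component containing $x$. For $\theta\in(0,\infty)^d$, put $\pi_\theta(dx)\propto h(x)\lambda(dx)/\theta(I(x))$.

Let $P_\theta$ be the Metropolis-Hastings kernel for $\pi_\theta$ with proposal density $q(x,y)$. Its accepted moves have density

$$
\min\Big\{q(x,y),\ q(y,x)\frac{h(y)\,\theta(I(x))}{h(x)\,\theta(I(y))}\Big\}.\tag{2.1}
$$

We allow $\int q(x,y)\lambda(dy)<1$, which corresponds to rejecting proposals outside $\mathcal X$. The following is Algorithm 2.2 of Atchadé and Liu (2010).

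**Algorithm 2.1.** *Fix $c\in(0,1)$, a non-increasing positive sequence $\{\gamma_n\}$, $X_0\in\mathcal X$ and $\phi_0\in(0,\infty)^d$. Put $a_0=\kappa_0=0$ and $\theta_n=\phi_n/\sum_i\phi_n(i)$. For $n\ge0$:*

(i) *draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$;*

(ii) *obtain $\phi_{n+1}$ by multiplying coordinate $I(X_{n+1})$ of $\phi_n$ by $1+\gamma_{a_n}$;*

(iii) *if every component has received a proportion within $c/d$ of $1/d$ of the visits at times $\kappa_{a_n}+1,\dots,n+1$, put $a_{n+1}=a_n+1$ and $\kappa_{a_{n+1}}=n+1$; otherwise put $a_{n+1}=a_n$.*

We call the time interval $(\kappa_{j-1},\kappa_j]$ the $j$th *stage*. Since $c<1$, a completed stage visits every component. We measure the error by

$$
\Delta_n=\max_{i,j}\Big(\log\frac{\theta_n(i)}{\theta_n(j)}-\log\frac{\theta^*(i)}{\theta^*(j)}\Big),
$$

which tends to zero if and only if $\theta_n\to\theta^*$. Throughout, $\varepsilon>0$ is fixed but arbitrary, and

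$$
L_n=-\log\Pr(\Delta_n>\varepsilon).
$$

## 3. An Example

Take $\mathcal X=\mathbb R$ and $h(x)\propto e^{-x^2/2}$. Partition the line into energy rings, the last being $\mathcal X_d=\{|x|>x_0\}$, and use an independence sampler. Each proposal in Table 1 has a bounded importance weight, so each gives a uniformly ergodic kernel (Mengersen and Tweedie (1996)). The entries follow from Theorems 4.2 and 4.3. The heavier the tails of the proposal, the larger the probability of error.

Table 1. Error probabilities for a standard normal target.

| Proposal | Order of $L_n$ for $\gamma_n=1/(n+1)$ | Largest $\liminf\log L_n/\log n$ over $\{\gamma_n\}$ |
|---|---|---|
| $N(0,\sigma^2)$, $\sigma>1$ | $n$ | $1$ |
| Laplace | $n^{2/3}$ | $\sqrt3-1$ |
| Student $t$ | $\sqrt{n\log n}$ | $(\sqrt5-1)/2$ |

Here is an informal account of the last row. With probability $e^{-O(R)}$ the chain avoids $\mathcal X_d$ for about $R$ steps. The flatness criterion has a relative tolerance, so the first stage can end with $\theta(d)$ too small by a factor $e^{r}$, with $r$ of order $R$.

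At points of $\mathcal X_d$ whose importance weight is $e^{-r}$, this factor cancels from the acceptance ratio. The Student proposal finds such points with probability $e^{-O(\log R)}$. So $N$ further stages can be completed, with the error unchanged, with probability $e^{-O(N\log R)}$. The step-size is now about $1/N$, and the error persists for order $RN$ steps. Minimizing $R+N\log R$ subject to $RN=n$ gives $\sqrt{n\log n}$.

## 4. Bounds on the Error Probability

### 4.1. A lower bound

(**B1**) There are a positive probability density $q_0$ and $K\ge1$ such that $K^{-1}q_0(y)\le q(x,y)\le Kq_0(y)$ for all $x,y$, and $\omega=h/q_0$ is bounded.

We scale $h$ so that $\omega\le1$, and put $\ell=-\log\omega\ge0$ and $Q(dx)=q_0(x)\lambda(dx)$. The tail of $\ell$ is described by a non-decreasing function $J:[0,\infty)\to[1,\infty)$ such that $J(r)/r$ is non-increasing.

(**B2**) $\int e^{aJ(\ell)}\,dQ<\infty$ for some $a>0$.

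(**B3**) For some $b>0$ and all large $r$, the set $T_r=\{x\in\mathcal X_d:|\ell(x)-r|\le J(r)\}$ satisfies $Q(T_r)\ge e^{-bJ(r)}$.

Note that (B2) always holds for $J\equiv1$, and (B3) always holds for $J(r)=\max(1,r)$. Given $\alpha\in(0,1]$, let $v_n$ be the unique positive solution of

$$
v_n\big(v_n/J(v_n)\big)^\alpha=n.\tag{4.1}
$$

Since $1\le J(v)\le J(1)v$ for $v\ge1$, we have $\sqrt n\le v_n\le J(1)n$.

**Theorem 4.1.** *Assume* (B1) *and* (B3), *and let $\gamma_n=O(n^{-\alpha})$ with $\alpha\in(0,1]$. There is $C<\infty$ such that $\Pr(\Delta_n>\varepsilon)\ge e^{-Cv_n}$ for all large $n$.*

**Proof.** See Section 6.1.

The case $\alpha=1$ covers all the step-sizes allowed by assumption (A3) of Atchadé and Liu (2010).

### 4.2. The exact order

(**B4**) For all large $n$, $\gamma_n=g(n+n_0)^{-\alpha}$, where $n_0\ge0$ and either $\alpha\in(0,1)$ and $g>0$, or $\alpha=1$ and $g\ge1$.

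This includes the recommendation of Atchadé and Liu to start with geometric step-sizes and then switch to $1/n$.

**Theorem 4.2.** *Assume* (B1), (B2) *and* (B4). *There is $C<\infty$ such that, for all large $n$,*

(i) $L_n\ge C^{-1}\min(n^\alpha,v_n)$;

(ii) *if* (B3) *also holds, $L_n\le C\min(n^\alpha,v_n)$.*

**Proof.** See Sections 6.2–6.4.

Taking $J\equiv1$ shows that (B1) and (B4) alone imply $\theta_n\to\theta^*$ almost surely, and that $L_n\ge\sqrt n/C$ when $\alpha=1$. The Student example is therefore within a factor $\sqrt{\log n}$ of the worst possible case.

**Remark 4.1.** Atchadé and Liu (2010) derive convergence from a stability property: the differences between the numbers of visits to the components stay bounded. We cannot use this property, because under (B1) it fails almost surely. By (6.3) below, the conditional probability of remaining in the current component is bounded away from zero. So arbitrarily long runs in one component occur.

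### 4.3. Arbitrary step-sizes

The term $n^\alpha$ in Theorem 4.2 comes from fluctuations just before time $n$, and favors small step-sizes. The term $v_n$ favors large ones. No sequence escapes this conflict.

**Theorem 4.3.** *Assume* (B1) *and* (B3), *with $\log J(r)/\log r\to p\in[0,1]$ as $r\to\infty$. For every non-increasing positive sequence $\{\gamma_n\}$ and every $c\in(0,1)$,*

$$
\liminf_{n\to\infty}\frac{\log L_n}{\log n}\le\alpha_*:=\frac{2}{1+\sqrt{5-4p}}.
$$

*If* (B2) *also holds, the choice $\gamma_n=(n+1)^{-\alpha_*}$ gives $\log L_n/\log n\to\alpha_*$.*

**Proof.** See Section 6.5.

We have $\alpha_*<1$ whenever $p<1$. The next comparison shows that this loss is due to the flat histogram rule.

**Proposition 4.1.** *Assume* (B1), *and replace $\gamma_{a_n}$ in Algorithm* 2.1 *by $(n+1)^{-\alpha}$, with $\alpha\in(0,1)$. There is $C<\infty$ such that $L_n\ge n^\alpha/C$ for all large $n$.*

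**Proof.** See Section 6.6.

### 4.4. Checking (B1–3)

Consider Random Walk Metropolis on a compact set, with positive continuous target and proposal densities. Then (B1) holds with $q_0$ uniform, and $\ell$ is bounded. So (B2–3) hold with $J(r)=\max(1,r)$, and $v_n=n$. Step-sizes $1/n$ thus give $L_n\asymp n$.

An independence sampler with bounded $\omega$ satisfies (B1). In the example of Section 3 we have the following.

- For the normal proposal, $\ell$ is quadratic, and (B2–3) hold with $J(r)=\max(1,r)$.
- For the other two proposals, $\ell(x)\sim x^2/2$ and $\ell'(x)\sim x$. The set $\{x>0:|\ell(x)-r|\le1\}$ is then, for large $r$, an interval of length of order $r^{-1/2}$ near $\sqrt{2r}$. So (B2–3) hold with $J(r)=\max(1,\sqrt r)$ for the Laplace proposal, and with $J(r)=\log(e+r)$ for the Student proposal.

Solving (4.1) and applying Theorem 4.3 with $p=1,1/2,0$ gives Table 1.

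### 4.5. Two further lower bounds

The construction behind Theorem 4.1 does not need (B1). It applies, for instance, to Gaussian random walk moves in a double well.

**Proposition 4.2.** *Let $h(x)=e^{-(x^2-1)^2}$ on $\mathbb R$, partitioned into energy rings. Let $P_\theta$ be Random Walk Metropolis with Gaussian increments, and let $\gamma_n=O(1/n)$. There is $C<\infty$ such that $\Pr(\Delta_n>\varepsilon)\ge\exp(-Cn^{2/3})$ for all large $n$.*

Remark 2.1 of Atchadé and Liu (2010) also considers values of $c$ up to $d-1$. The restriction $c<1$ in Theorem 4.2 cannot be relaxed even to $c\le1$.

**Proposition 4.3.** *Let $\mathcal X=\{1,2,3\}$ be partitioned into singletons, with $h\equiv1$, $q\equiv1/3$, $\phi_0\equiv1$, $\gamma_n=1/(n+1)$ and $c=1$. There is $C<\infty$ such that $\Pr(\Delta_n\ge\log n)\ge n^{-C}$ for all large $n$.*

Both propositions are proved in Section 6.6.

## 5. Discussion and Open Problems

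Under our assumptions, the reliability of the flat histogram rule is governed by how often the proposal finds points of small importance weight. This quantity plays no role in the uniform ergodicity of the kernels, which depends on the largest importance weight. Our results concern rare runs, and do not say that a heavy-tailed proposal increases the typical error.

We have not identified the constants in Theorem 4.2, which may depend on $c$, $d$ and $\varepsilon$. We also have no upper bound to match Proposition 4.2. Our proof uses the ability of the chain to return from the tails in one step, and a random walk on an unbounded space does not have it.

## 6. Proofs

The letter $C$ denotes a finite constant that may change from line to line. It may depend on the model, the parameters of the algorithm, the initial state and $\varepsilon$, but not on $n$. Let $\{\mathcal F_k\}$ be the natural filtration, and put

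$$
I_k=I(X_k),\qquad\bar\gamma_j=\log(1+\gamma_j),\qquad\eta_k=\bar\gamma_{a_k},\qquad w_k(i)=\log\frac{\phi_k(i)}{\theta^*(i)}.
$$

Step $k$, from time $k$ to time $k+1$, adds $\eta_k$ to coordinate $I_{k+1}$ of $w_k$. We have $\Delta_k=\Delta(w_k)$, where $\Delta(w)=\max w-\min w$. We index $P$ and $\pi$ by $w$, so that $\pi_w(\mathcal X_i)\propto e^{-w(i)}$.

Define the *depth* of a point by

$$
D_w(x)=\ell(x)+w(I(x))-\min w\ge0.
$$

By (2.1) and (B1), the accepted part of $P_w(x,dy)$ lies between $C^{-1}$ and $C$ times

$$
\min\{1,e^{D_w(x)-D_w(y)}\}\,Q(dy).\tag{6.1}
$$

The minimum is at least $e^{-D_w(y)}$, and $\pi_w(\mathcal X_i)\le e^{\min w-w(i)}$. Hence, for all $x$ and $w$,

$$
P_w(x,\cdot)\ge C^{-1}\pi_w(\cdot).\tag{6.2}
$$

Choose $\ell_*$ so that all the sets $A_i=\mathcal X_i\cap\{\ell\le\ell_*\}$ have positive $Q$-measure. By (6.1),

$$
P_w(x,A_j)\ge C^{-1}\min\{1,e^{w(i)-w(j)}\},\qquad x\in\mathcal X_i.\tag{6.3}
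$$

Under (B3) we also have, for all large $r$,

$$
\begin{aligned}
P_w(x,T_r)&\ge e^{-CJ(r)}\min\{1,e^{w(i)-w(d)-r}\},&&x\in\mathcal X_i,\\
P_w(x,A_j)&\ge e^{-CJ(r)}\min\{1,e^{w(d)+r-w(j)}\},&&x\in T_r.
\end{aligned}\tag{6.4}
$$

### 6.1. Proof of Theorem 4.1

Let $R$ be a large integer and $N$ a positive integer. Put

$$
t=\Big\lceil\frac{(1-c)(d-1)R}{d-1+c}\Big\rceil,\qquad r=\bar\gamma_0(R-t).
$$

Then $t\le(1-c)R+1\le R$ and $R/C\le r\le CR$. Consider the event that the chain, from time 1 on,

(a) visits $A_1,\dots,A_{d-1}$ in this order, $R$ times over;

(b) then spends $t$ steps in $A_d$;

(c) then visits $A_1,\dots,A_{d-1},T_r$ in this order, $N$ times over.

The proportion of visits to $\mathcal X_d$ is below $(1-c)/d$ until the last step of (b), when it enters $[(1-c)/d,1/d]$. The other proportions are then equal to each other, so the first stage ends exactly at that time. At that time $|w(i)-w(d)-r|\le\Delta_0$ for all $i<d$. Each round of (c) is exactly one stage, and it leaves the differences $w(i)-w(j)$ unchanged.

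Throughout (a)–(c), the first $d-1$ coordinates of $w$ differ by at most $\Delta_0+\bar\gamma_0$. By (6.3), each step of (a) and (b), and each step from $A_i$ to $A_{i+1}$ in (c), has conditional probability at least $1/C$. The single step from $A_d$ to $A_1$ has probability at least $e^{-r}/C$. By (6.4), each step into or out of $T_r$ has probability at least $e^{-CJ(r)}$. The event therefore has probability at least

$$
\exp\{-C(R+NJ(r))\}.\tag{6.5}
$$

After (c), all increments of $w$ are at most $\gamma_N$. So on this event, for every $k\ge0$,

$$
w_k(1)-w_k(d)\ge\min\{\bar\gamma_0k/d,\ r-k\gamma_N\}-\Delta_0.
$$

Take $N=\lceil v_n/J(v_n)\rceil$. By (4.1), $n\gamma_N\le CnN^{-\alpha}\le Cv_n$. Take $R=\lceil C_1v_n\rceil$, with $C_1$ so large that $r-n\gamma_N\ge v_n$. Then $\Delta_n>\varepsilon$ on the event, for large $n$. Finally $J(r)\le CJ(v_n)\le Cv_n$, so (6.5) is at least $e^{-Cv_n}$. $\square$

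### 6.2. Flat histograms at wrong weights

In this subsection we assume (B1) and (B2). We use the function

$$
V(w)=\log\Big(\frac1d\sum_ie^{w(i)}\Big)-\frac1d\sum_iw(i),\qquad V_k=V(w_k).
$$

It is a relative entropy, like the Lyapunov function of Fort et al. (2015). We have $0\le V\le\Delta\le d(V+\log d)$, and $V\to0$ if and only if $\Delta\to0$. Put $s_i(w)=e^{w(i)}/\sum_je^{w(j)}$ and $\xi_k=s_{I_{k+1}}(w_k)$. Then

$$
V_{k+1}-V_k=\log(1+\gamma_{a_k}\xi_k)-\eta_k/d,\qquad|V_{k+1}-V_k|\le\eta_k.\tag{6.6}
$$

Let $D_k=D_{w_k}(X_k)$, and note that $0\le D_{k+1}-D_{w_k}(X_{k+1})\le\bar\gamma_0$. Define

$$
u_k=(D_{k+1}-D_k)^+,\qquad\ell_k=\ell(X_{k+1})\mathbf 1\{X_{k+1}\ne X_k\}.
$$

Put $D_*=\max(D_0,\ell_*+\bar\gamma_0)$, and let $0=\sigma_0<\sigma_1<\cdots$ be the times at which $D_k\le D_*$. The $i$th *excursion* consists of the steps $\sigma_i\le k<\sigma_{i+1}$. With sums taken over these steps, put

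$$
G_i=\sum_k\big(u_k+J(\ell_k)\big),\qquad U_i=\sum_k(u_k+\ell_k),\qquad H_i=\max_{\sigma_i\le k\le\sigma_{i+1}}D_k.
$$

The excursion has at most $G_i$ steps, and each satisfies $\ell_k\le H_i\le D_*+G_i$. Hence $U_i\le CG_i^2$.

**Lemma 6.1.**

(i) *There is $\beta_0>0$ such that $\mathrm E[e^{\beta_0G_i}\mid\mathcal F_{\sigma_i}]\le C$ for all $i$.*

(ii) *For all $v>0$ and $n\ge1$, $\Pr(\max_{i<n}H_i>v\text{ or }\max_{k\le n}\Delta_k>v)\le Cne^{-v/C}$.*

(iii) *For each $j$ there is $C_j<\infty$ such that $\Pr(\kappa_j>n)\le C_je^{-n/C_j}$ for all $n$.*

**Proof.** (i) By (6.1), $\Pr(u_k>r\mid\mathcal F_k)\le Ce^{-r}$ and $\Pr(\ell_k>r\mid\mathcal F_k)\le CQ(\ell>r)$. By (B2), the variable $u_k+J(\ell_k)$ thus has a bounded conditional exponential moment of some positive order. Applying (6.3) with $j$ a minimizer of $w_k$ gives $\Pr(D_{k+1}\le D_*\mid\mathcal F_k)\ge1/C$. By the Cauchy-Schwarz and Jensen inequalities, for small $\beta_0$ there is $\varrho<1$ such that

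$$
\mathrm E\big[e^{\beta_0(u_k+J(\ell_k))}\mathbf 1\{D_{k+1}>D_*\}\mid\mathcal F_k\big]\le\varrho.
$$

Excursions of length $t$ therefore contribute at most $C\varrho^{t-1}$ to the expectation in (i). Summing over $t$ proves (i).

(ii) The bound for $H_i$ follows from (i). Next, $\xi_k\le e^{D_{k+1}-\Delta_k}$ and $\gamma_{a_k}\le(1+\gamma_0)\eta_k$. By (6.6), $V$ can increase at step $k$ only if $V_k\le\Delta_k\le D_{k+1}+C$. Since $\sigma_n\ge n$, it follows that $\max_{k\le n}V_k\le\max_{i<n}H_i+C$. This gives the bound for $\Delta_k$.

(iii) If $\kappa_j>n$, one of the first $j$ stages runs for $t=\lceil n/j\rceil-1$ steps before time $n$ without becoming flat. Two of its visit counts then differ by at least $ct/d$. Hence $2\max_{k\le n}\Delta_k\ge\bar\gamma_jct/d$, and (ii) applies. $\square$

Fix $n$. Call an index $j$ *fast* if

$$
\kappa_{j+3}\le n\qquad\text{and}\qquad\sum_{\kappa_j\le k<\kappa_{j+3}}\eta_k\le\Delta_{\kappa_j}/4.
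$$

In words, three more stages end before the error can be repaired. The next lemma is the converse of the construction in Section 6.1. Its last step is the usual truncation argument for sums without exponential moments (see Nagaev (1979)).

**Lemma 6.2.** *There is $C$ such that, for all $R\ge4D_*$, $v\ge1$ and $y>0$, outside an event of probability at most $Cne^{-v/C}+\exp\{-yJ(v)/(Cv)\}$,*

$$
\max_{k\le n}\Delta_k\le v\qquad\text{and}\qquad\sum_{j\text{ fast}}\Delta_{\kappa_j}\mathbf 1\{\Delta_{\kappa_j}>R\}\le Cne^{-R/C}+6y.
$$

**Proof.** Let $j$ be fast, with $r=\Delta_{\kappa_j}>R$. Let $i_+$ and $i_-$ maximize and minimize $w_{\kappa_j}$. For $\kappa_j\le k\le\kappa_{j+3}$,

$$
w_k(i_+)-\min w_k\ge3r/4,\qquad w_k(i_-)-\min w_k\le r/4.
$$

The chain visits $\mathcal X_{i_+}$ in stage $j+1$, $\mathcal X_{i_-}$ in stage $j+2$, and $\mathcal X_{i_+}$ in stage $j+3$. So there are times $\kappa_j<s<t\le\kappa_{j+3}$ with $I_{s-1}\ne i_-$, $I_s=i_-$ and $I_t=i_+$. Then $D_s\le\ell_{s-1}+r/4$ and $D_t\ge3r/4>D_*$.

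Let $i<n$ satisfy $\sigma_i<t<\sigma_{i+1}$, so that $H_i>R/2$. If $s\le\sigma_i$, then

$$
\sum_{\sigma_i\le k<t}u_k\ge D_t-D_*\ge r/2.
$$

If $s>\sigma_i$, then

$$
\ell_{s-1}+\sum_{s\le k<t}u_k\ge D_t-r/4\ge r/2.
$$

In both cases, the steps of excursion $i$ that lie in $[\kappa_j,\kappa_{j+3})$ contribute at least $r/2$ to $U_i$. Each step lies in at most three such intervals. The sum in the lemma is therefore at most $6\sum_{i<n}U_i\mathbf 1\{H_i>R/2\}$.

Outside the event in Lemma 6.1(ii), we may replace these terms by $U_i'=U_i\mathbf 1\{R/2<H_i\le v\}$. If $H_i\le v$, then $\ell_kJ(v)/v\le J(\ell_k)$ for all steps of the excursion, and $J(v)/v\le J(1)$. With $\mu=\beta_0J(v)/(2J(1)v)$, this gives $\mu U_i'\le\beta_0G_i/2$. Using $e^x\le1+xe^x$ and Lemma 6.1(i),

$$
\mathrm E[e^{\mu U_i'}\mid\mathcal F_{\sigma_i}]\le1+C\mu\,\mathrm E\big[G_i^2e^{\beta_0G_i/2}\mathbf 1\{G_i>R/4\}\mid\mathcal F_{\sigma_i}\big]\le\exp(C\mu e^{-R/C}).
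$$

By Markov's inequality, $\sum_{i<n}U_i'$ exceeds $Cne^{-R/C}+y$ with probability at most $e^{-\mu y}$. $\square$

### 6.3. The weights are accurate most of the time

Fix $\delta\in(0,1/(2d)]$. Consider a block of $m$ steps starting at a finite stopping time $t$, and let $\nu(l)$ be the number of visits to $\mathcal X_l$ in $(t,t+m]$. Call the block *typical* if

$$
\sum_l|\nu(l)-m\pi_{w_t}(\mathcal X_l)|\le\delta m.
$$

For the chain with the fixed kernel $P_{w_t}$, the left side has mean at most $C\sqrt m$, by (6.2). If $\eta_t\le\eta_*\le1/m$, the density (2.1) changes by a factor of at most $e^{m\eta_*}$ during the block. The laws of the adaptive and the fixed chain on the block then differ by at most $Cm^2\eta_*$ in total variation. We can therefore choose $m\ge1/\delta$, and then $\eta_*\le\delta/m$, so that the block is typical with conditional probability at least $1-\delta$ whenever $\eta_t\le\eta_*$.

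Put $b_j=1/\bar\gamma_j-1/\bar\gamma_{j-1}$. Under (B4), $b_j\sim(\alpha/g)j^{\alpha-1}$. Choose $j_0$ such that $\bar\gamma_{j_0}\le\eta_*$ and $b_j\le1+\delta$ for $j>j_0$. Let

$$
\tau=\kappa_{j_0},\qquad t_i=\tau+im,\qquad M=\lfloor(n-\tau)/m\rfloor.
$$

Let $\chi_i$ be the indicator that the block starting at $t_i$ is not typical. Since $\mathrm E[e^{\chi_i}\mid\mathcal F_{t_i}]\le e^{2\delta}$,

$$
\Pr\Big(\sum_{i_1\le i<i_2}(\chi_i-2\delta)>y\Big)\le e^{-y}\qquad\text{for all }i_1<i_2.\tag{6.7}
$$

Put $z_k=\xi_k-1/d+\eta_k$. For $k\ge\tau$, (6.6) and $e^\eta-1\le\eta+\eta^2$ give

$$
V_{k+1}-V_k\le\eta_kz_k,\qquad z_k+\delta\le1.\tag{6.8}
$$

The equilibrium mean of $\xi_k$ is

$$
\bar\xi(w):=\sum_ls_l(w)\pi_w(\mathcal X_l)=\frac{e^{-V(w)-V(-w)}}d\le\frac{e^{-V(w)}}d.\tag{6.9}
$$

Consider a typical block that starts from $w$. Within it $\xi_k\le e^\delta s_{I_{k+1}}(w)$, and $\sum_ls_l(w)\nu(l)\le m(\bar\xi(w)+\delta)$. Also, at most $1+\min_l\nu(l)$ stages end in the block, because every stage visits every component. Hence

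$$
\sum_{\text{block}}z_k\le m\Big(\bar\xi(w)-\frac1d+4\delta\Big),\qquad\#\{j:\kappa_j\in\text{block}\}\le m(\bar\xi(w)+2\delta).\tag{6.10}
$$

Let $\psi(x)=\{1-(1+x)e^{-x}\}/d$, which is positive and increasing for $x>0$.

**Lemma 6.3.** *Assume* (B1), (B2) *and* (B4). *There is $C_0$ with the following property. For every $\zeta\in(0,1/(2d)]$ one can choose $\delta\le\zeta$ and $C$ so that, outside an event of probability at most $Ce^{-v_n/C}$,*

$$
\tau\le\zeta n,\qquad m\sum_{i<M}\chi_i\le3\zeta n,\qquad m\sum_{i<M}\psi(V_{t_i})\le C_0\zeta n.
$$

**Proof.** In this proof $C_0$ denotes constants that do not depend on $\zeta$, and $n$ is large. Choose $R\ge\max(1,4D_*)$ so that the term $Ce^{-R/C}$ of Lemma 6.2 is at most $\zeta$. Put $\delta=\zeta/R$.

We have $\Delta_\tau\le\Delta_0+\bar\gamma_0\tau$. By Lemma 6.1(iii) and (6.7), outside an event of probability $Ce^{-n/C}$,

$$
\max(\tau,\ \Delta_\tau/\eta_\tau)\le\zeta n,\qquad m\sum_{i<M}\chi_i\le3\delta n.\tag{6.11}
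$$

We follow the non-negative quantity $V_k/\eta_k$. By (6.8), its increment at step $k\ge\tau$ is at most $z_k$, plus $b_jV_{\kappa_j}$ if $k+1=\kappa_j$. Set aside the terms with $\Delta_{\kappa_j}>R$, whose sum is at most

$$
S_n=\sum_{j:\,\tau<\kappa_j\le n}b_j\Delta_{\kappa_j}\mathbf 1\{\Delta_{\kappa_j}>R\}.
$$

In a block starting from $w$, each remaining term $b_jV_{\kappa_j}$ is at most $(1+\delta)\min(R,V(w)+\delta)$. By (6.9) and (6.10), a typical block contributes at most

$$
m\big\{(1+V(w))\bar\xi(w)-1/d+C_0R\delta\big\}\le-m\psi(V(w))+C_0\zeta m.
$$

Any other block contributes at most $-m\psi(V(w))+C_0Rm$. Summing over blocks and using (6.11),

$$
m\sum_{i<M}\psi(V_{t_i})\le C_0\zeta n+S_n.
$$

It remains to show that $S_n\le C_0\zeta n$.

At most three indices in $S_n$ have $\kappa_{j+3}>n$, and each has $\Delta_{\kappa_j}\le\Delta_\tau+n\eta_*\le2\zeta n$. For the other indices that are not fast, the $\Delta_{\kappa_j}$ sum to at most $12n\eta_*$, by the definition of fast. Since $b_j\le2$, these two groups contribute at most $C_0\zeta n$.

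For the fast indices we apply Lemma 6.2 with $v=v_n$ and $y=v_nN$, where $N=\zeta^{1/\alpha}v_n/J(v_n)$. By (4.1), $v_nN^\alpha=\zeta n$. The exceptional probability is at most $Cne^{-v_n/C}+\exp(-\zeta^{1/\alpha}v_n/C)$.

If $\alpha=1$, then $y=\zeta n$, and the fast indices contribute at most $14\zeta n$.

If $\alpha<1$, we use the lemma with $(\log n)^2$ in place of $R$. Since $b_j\le C_0j^{\alpha-1}$, the indices with $\Delta_{\kappa_j}\le(\log n)^2$ contribute $O(n^\alpha(\log n)^2)=o(n)$. Splitting the remaining fast indices at $j=N$, they contribute at most

$$
C_0v_n\sum_{1\le j\le N}j^{\alpha-1}+C_0N^{\alpha-1}(1+6y)\le C_0\zeta n+O(1),
$$

where we used that $N$ is bounded away from zero.

Since $\sqrt n\le v_n\le J(1)n$, the exceptional probabilities sum to at most $Ce^{-v_n/C}$. $\square$

### 6.4. Proof of Theorem 4.2

(i) Choose $\varepsilon'>0$ so that $V(w)\le4\varepsilon'$ implies both $\Delta(w)\le\varepsilon$ and $\max_l|\pi_w(\mathcal X_l)-1/d|\le c/(16d)$. Choose $\zeta\le\varepsilon'$ so small that

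$$
3\zeta+\frac{C_0\zeta}{\psi(\varepsilon')}\le\frac c{16d},\qquad9\zeta\le\frac{1-e^{-\varepsilon'}}d.
$$

We work on the event where the conclusions of Lemma 6.3 hold, with $n$ large. Call block $i<M$ *good* if it is typical and $V_{t_i}\le\varepsilon'$. The other blocks have total length at most $cn/(16d)$. In particular, some good block starts after time $n/2$.

*The step-size is small by time $n'=\lfloor n/2\rfloor$.* Define the imbalance of a time interval of length $t$ as the largest absolute difference between one of its visit counts and $t/d$. The imbalance is subadditive and at most $t$. For a good block it is at most $cm/(8d)$.

The times $\kappa_j$ cut $(\tau,n']$ into at most $a_{n'}+1$ pieces. In a piece of length $t$, the first $t-1$ steps have imbalance at least $c(t-1)/d$, because the stage has not ended. These steps consist of whole blocks and at most $2m$ other steps. Summing over the pieces,

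$$
\frac cd(n'-\tau)\le\frac{cn'}{8d}+\frac{cn}{16d}+(2m+1)(a_{n'}+1).
$$

Since $\tau\le n/8$, we get $a_{n'}\ge n/C$, and so $\eta_k\le Cn^{-\alpha}$ for $k\ge n'$. We record that

$$
\Pr(a_{\lfloor n/2\rfloor}<n/C)\le Ce^{-v_n/C}.\tag{6.12}
$$

*There is no late excursion.* Let $y>0$ and $N=\lceil2my+m\rceil$. Outside an event of probability $n^2e^{-y}$, all the sums in (6.7) with $i_2\le n$ are at most $y$. By (6.8)–(6.10) and the choice of $\zeta$, a block with $V_{t_i}>\varepsilon'$ satisfies

$$
\sum_{\text{block}}(z_k+\delta)\le2m(\chi_i-2\delta).
$$

Suppose that $\Delta_n>\varepsilon$, so that $V_{t_M}>3\varepsilon'$. Let $s$ be the first block boundary such that $V_{t_i}>\varepsilon'$ whenever $s\le t_i\le t_M$. Then $V_s\le2\varepsilon'$ unless $s=\tau$. For $s\le t\le t_M$,

$$
\sum_{s\le k<t}(z_k+\delta)\le\min(t-s,N).
$$

Since $\eta_k$ is non-increasing, summation by parts and (6.8) give

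$$
3\varepsilon'<V_{t_M}\le V_s+\sum_{s\le k<s+N}\eta_k-\delta\sum_{s\le k<t_M}\eta_k.\tag{6.13}
$$

A good block starts after $n/2$, so $s>n/2>\tau$. The right side of (6.13) is thus at most $2\varepsilon'+CNn^{-\alpha}$. This is a contradiction if $y=n^\alpha/C_1$ with $C_1$ large. We conclude that

$$
\Pr(\Delta_n>\varepsilon)\le Ce^{-v_n/C}+n^2e^{-n^\alpha/C_1},
$$

which proves (i).

(ii) Theorem 4.1 gives $L_n\le Cv_n$. This suffices when $\alpha=1$, since $v_n\le J(1)n$.

For any non-increasing step-sizes, let $N\le n$ satisfy $N\bar\gamma_n\ge3\varepsilon$. On $\{\Delta_{n-N}\le\varepsilon\}$, the chain spends the next $N$ steps in $A_1$ with conditional probability at least $e^{-CN}$, by (6.3). Since $a_k\le k$, this raises $w(1)-w(2)$ by at least $3\varepsilon$. Hence

$$
\Pr(\Delta_n>\varepsilon)\ge e^{-CN}\Pr(\Delta_{n-N}\le\varepsilon).\tag{6.14}
$$

For $\alpha<1$, take $N=\lceil3\varepsilon/\bar\gamma_n\rceil=O(n^\alpha)$. The last probability tends to one by (i), so $L_n\le Cn^\alpha$. $\square$

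### 6.5. Proof of Theorem 4.3

The number $\alpha_*$ is the positive root of $\alpha+(1-p)\alpha^2=1$. By (4.1),

$$
v_n=n^{1/(1+(1-p)\alpha)+o(1)}.\tag{6.15}
$$

If the chain stays in $A_1$ from time 1 on, the first stage never ends and $\Delta_n\ge n\bar\gamma_0-\Delta_0$. So $L_n\le Cn$ for large $n$, which proves the inequality when $p=1$.

Let $p<1$, and suppose that $L_n\ge n^\beta$ for all large $n$, where $\beta\in(\alpha_*,1)$. Put $N=\lfloor n^\beta/C_1\rfloor$, with $C_1$ large. Then $\Pr(\Delta_{n-N}\le\varepsilon)\ge1/2$ for large $n$. If $N\bar\gamma_n\ge3\varepsilon$, (6.14) would give $L_n\le CN+\log2<n^\beta$. Therefore $\gamma_n=O(n^{-\beta})$.

Theorem 4.1 now applies with $\alpha=\beta$. Together with (6.15) it gives $\beta+(1-p)\beta^2\le1$, contradicting $\beta>\alpha_*$.

The last assertion follows from Theorem 4.2 and (6.15) with $\alpha=\alpha_*$. $\square$

### 6.6. Proofs of Propositions 4.1–4.3

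**Proof of Proposition 4.1.** Now $\eta_k=\log(1+(k+1)^{-\alpha})$. Take $\varepsilon'$ as in Section 6.4 and $\delta=(1-e^{-\varepsilon'})/(9d)$. Define the blocks from a fixed time $\tau$ with $\eta_\tau\le\eta_*$.

The derivation of (6.13) used only (6.7)–(6.9) and the first inequality in (6.10), all of which remain valid. Take $y=n^\alpha/C_1$. If $s\le n/2$, the right side of (6.13) is at most $C+CN^{1-\alpha}-n^{1-\alpha}/C$, which is negative for large $n$. If $s>n/2$, it is at most $2\varepsilon'+CNn^{-\alpha}$, which is below $3\varepsilon'$ for large $C_1$ and $n$. Hence $\Pr(\Delta_n>\varepsilon)\le n^2e^{-y}$. $\square$

**Proof of Proposition 4.2.** Section 6.1 uses only (6.3) and (6.4), and only for $x$ in $\{X_0\}$, the sets $A_i$ and $T_r$. Take for $A_i$ any bounded subset of $\mathcal X_i$ of positive length, with $\mathcal X_d$ the unbounded ring, and put

$$
T_r=\{x>0:r\le(x^2-1)^2\le r+1\}.
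$$

For large $r$ this is an interval in $\mathcal X_d$, of length of order $r^{-3/4}$, at distance of order $r^{1/4}$ from the origin. The proposal density between $A_i$ and $T_r$ is at least $e^{-C\sqrt r}$. By (2.1), the required inequalities hold with $J(r)=\max(1,\sqrt r)$. For this $J$ and $\alpha=1$, $v_n=n^{2/3}$. $\square$

**Proof of Proposition 4.3.** Here a histogram is flat when no proportion exceeds $2/3$. With probability at least $3^{-6N}$, the chain spends $4N$ steps at 1 and then visits 2 and 3 alternately, $N$ times each. The first stage then ends at time $6N$, with $w(1)-w(2)=w(1)-w(3)=3N\log2$.

From that time on, couple the algorithm with a copy that rejects all proposals of state 1. The copy is Algorithm 2.1 on $\{2,3\}$ with $c=1/3$ and step-sizes $1/(j+2)$. It satisfies (B1), (B4), and (B2) with $J\equiv1$. By (6.12) and the Borel-Cantelli Lemma, its $k$th increment is almost surely $O(1/k)$. So there is $C_1$, not depending on $N$, such that for each $n\ge2$ its first $n$ increments sum to at most $C_1\log n$ with probability at least $3/4$.

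Take $N=\lceil(C_1+2)\log n/(3\log2)\rceil$. While the sum of the increments is at most $C_1\log n$, $w(1)$ exceeds the other coordinates by at least $2\log n$. During that time the two algorithms separate with probability at most $n^{-2}$ per step. Hence, for large $n$,

$$
\Pr(\Delta_n\ge\log n)\ge3^{-6N}\Big(\frac34-\frac1n\Big)\ge n^{-C}.\qquad\square
$$
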